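# A-Posteriori Error Control for a Continuum of Reference Points in POD-Based Bicriterial Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reference point method for a linear heat equation with two quadratic objectives and bilateral control constraints. The a-posteriori estimate of Banholzer, Beermann and Volkwein treats one reference point at a time and degenerates near the Pareto front. We derive estimates which cover simultaneously all reference points on or below the front whose trade-off weight is at most a given number $S$. Their constants do not depend on the distance to the front. With $N$ state and adjoint solves, an adaptive method certifies all these optimal controls with error $O(N^{-2})$ and the corresponding part of the front with error $O(N^{-4})$. The constants depend on $S$, but nothing is assumed about the active sets or the reduced-order model. Both orders are optimal among deterministic methods which use only values and gradients of the objectives and remain valid for time-dependent control shape functions.

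*Keywords:* Optimal control, multiobjective optimization, reference point method, proper orthogonal decomposition, a-posteriori error analysis, complexity.

## 1. INTRODUCTION

In heating a building, comfort has to be weighed against energy consumption. No control is best in both respects, so one asks for the set of *Pareto optimal* compromises; Ehrgott (2005). The reference point method produces one of them, $\bar u_z$, by minimizing the distance between the objective vector $\hat J(u)$ and a point $z\in\mathbb R^2$. If $\hat J$ involves a partial differential equation (PDE), this is often done with a model obtained by proper orthogonal decomposition (POD). The result then has to be certified.

Theorem 7 of Banholzer et al. (2017a) provides a certificate based on the perturbation method; cf. Tröltzsch and Volkwein (2009). If $z<\hat J(u)$ for all admissible $u$, then every admissible $\tilde u$ satisfies

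$$\|\bar u_z-\tilde u\|\le\frac{\|\zeta\|}{\bar\kappa_z},\qquad \bar\kappa_z=\min_{u\in\mathcal U_{\mathsf{ad}}}\hat J_2(u)-z_2>0. \tag{1}$$

The perturbation $\zeta$ is obtained from one *evaluation*. By this we mean the computation of $\hat J_1(\tilde u)$ and $\nabla\hat J_1(\tilde u)$ by one full-order state solve and one adjoint solve.

Refinements and extensions are given in Banholzer et al. (2017b), Banholzer (2021) and Banholzer et al. (2024). To our knowledge, their control bounds also concern a single $z$ and divide by a value, or a mean of values, of $\hat J_2-z_2$. This quantity becomes small near the front. Moreover, $N$ individually certified controls cannot cover a curve of Pareto optimal controls with an error below order $N^{-1}$.

We remove both limitations. Let $\mathcal Z_S$ consist of the points on the downward normal rays to the front that belong to the weighted sums $s\hat J_1+\hat J_2$ with $0\le s\le S$. This set is unbounded and reaches up to the front. Every $z$ admitted in (1) lies in some $\mathcal Z_S$. We prove the following.

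- One evaluation gives upper and lower bounds for $\|\bar u_z-\tilde u\|$ whose ratio is bounded uniformly in $\tilde u$ and $z\in\mathcal Z_S$ (Theorem 6).
- Finitely many evaluations give an approximation of $\bar u_z$ and an error bound for every $z\in\mathcal Z_S$, without further PDE solves (Theorem 7).
- With $N$ adaptively placed evaluations this bound is $O(N^{-2})$, and the corresponding part of the front is enclosed up to $O(N^{-4})$ (Theorem 11). The constants are explicit, but grow quickly with $S$.
- No deterministic method based on evaluations achieves better orders if it is to be valid for time-dependent shape functions (Theorem 14).

Related results exist for weighted sums. Kartmann and Volkwein (2025) prove two-sided bounds for a fixed weight. Kartmann et al. (2026) use the system matrices to certify a reduced model, which is then optimized for each weight. Certified grids for regularization paths reach an objective gap $O(N^{-2})$ with $N$ points; Mairal and Yu (2012), Giesen et al. (2012) and Ndiaye et al. (2019). The sandwich method for convex curves has the same order; Rote (1992). The faster rates of Dong et al. (2025) require a smooth solution path, which control constraints generally destroy.

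Section 2 states the control problem. The error estimates are derived in Section 3, and Section 4 contains the adaptive POD method. Section 5 treats sharpness, and Section 6 concludes.

*Notation:* Inequalities between vectors are meant componentwise. Norms and inner products without an index are those of the control space. We write $\ln_+x=\ln\max(1,x)$.

## 2. PROBLEM FORMULATION

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $T>0$, $H=L^2(\Omega)$ and $y_\circ\in H$. We consider

$$\begin{aligned}
y_t-\Delta y&=\sum_{i=1}^m u_i(t)\chi_i(t,\boldsymbol x)&&\text{in }(0,T)\times\Omega,\\
\partial y/\partial\boldsymbol n&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)&=y_\circ&&\text{in }\Omega.
\end{aligned}\tag{2}$$

The shape functions $\chi_i\in L^\infty(0,T;H)$ satisfy $\|\chi_i(t)\|_H\le\gamma$ with a known $\gamma>0$. Banholzer et al. (2017a) treat the case where they do not depend on $t$. For every $u\in\mathcal U=L^2(0,T)^m$ there is a unique weak solution; Dautray and Lions (2000).

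We identify $\mathcal U$ with $L^2(\Xi)$, where $\Xi=(0,T)\times\{1,\dots,m\}$ has measure $mT$, and put

$$\|v\|_\gamma=\gamma\|v\|_{L^1(\Xi)},\qquad L=\gamma^2mT.$$

Let $\mathcal K:\mathcal U\to H$ map $u$ to the terminal state for $y_\circ=0$. The heat semigroup is contractive on $H$. Hence Duhamel's formula, Hölder's inequality and duality give

$$\|\mathcal Kv\|_H\le\|v\|_\gamma\le\sqrt L\|v\|,\qquad \|\mathcal K^*w\|_{L^\infty(\Xi)}\le\gamma\|w\|_H,\qquad\|\mathcal K^*w\|_\gamma\le L\|w\|_H. \tag{3}$$

The proofs in Sections 2–4 use no other property of (2).

### 2.2 The multiobjective optimal control problem

For $u_{\mathsf{lo}}\le u_{\mathsf{up}}$ in $\mathcal U$ let $\mathcal U_{\mathsf{ad}}=\{u\in\mathcal U\mid u_{\mathsf{lo}}\le u\le u_{\mathsf{up}}\}$. The projection $P$ onto $\mathcal U_{\mathsf{ad}}$ acts pointwise. Given $y_\Omega\in H$, the objectives $\hat J=(\hat J_1,\hat J_2)$ are

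$$\hat J_1(u)=\tfrac12\|y(T)-y_\Omega\|_H^2=\tfrac12\|\mathcal Ku-y_d\|_H^2,\qquad \hat J_2(u)=\tfrac12\|u\|^2,$$

where $y_d$ is $y_\Omega$ minus the uncontrolled terminal state. A control $u^*\in\mathcal U_{\mathsf{ad}}$ is *Pareto optimal* if no admissible $u$ satisfies $\hat J(u)\le\hat J(u^*)$ and $\hat J(u)\ne\hat J(u^*)$. The values $\hat J(u^*)$ form the *Pareto front*. It lies on the curve $(\Phi(\beta),\beta)$, where

$$\Phi(\beta)=\min\{\hat J_1(u)\mid u\in\mathcal U_{\mathsf{ad}},\ \hat J_2(u)\le\beta\}.$$

For a *weight* $s\ge0$ the function $W_s=s\hat J_1+\hat J_2$ has a unique minimizer $u_s\in\mathcal U_{\mathsf{ad}}$, and

$$W_s(u)\ge W_s(u_s)+\tfrac12\|u-u_s\|^2\quad\text{for all }u\in\mathcal U_{\mathsf{ad}}. \tag{4}$$

By convex separation, the $u_s$ comprise all Pareto optimal controls, except possibly the one that minimizes $\hat J_1$. With $e_s=y_d-\mathcal Ku_s$, $w_s=se_s$ and $q_s=\mathcal K^*w_s$, the optimality condition reads

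$$u_s=P\big(-s\nabla\hat J_1(u_s)\big)=P(q_s). \tag{5}$$

In particular, $u_0=P(0)$. Comparing (4) for two weights shows that $\hat J_1(u_s)$ is nonincreasing and $\hat J_2(u_s)$ is nondecreasing in $s$. Thus $\|e_s\|_H\le R:=\|e_0\|_H$.

**Lemma 1.** For $b,c\ge0$ we have

$$\|w_c-w_b\|_H\le R|c-b|,\qquad\|e_c-e_b\|_H\le\|u_c-u_b\|_\gamma\le LR|c-b|.$$

*Proof.* The definitions give

$$w_c-w_b+b\,\mathcal K(u_c-u_b)=(c-b)e_c. \tag{6}$$

We test with $w_c-w_b$. Since $\langle P(q_c)-P(q_b),q_c-q_b\rangle\ge0$, the first bound follows. The others follow from (3) and (5). □

From now on we fix $S>0$ and set $\Theta=1+SL$.

## 3. THE REFERENCE POINT METHOD

### 3.1 The reference point problem

For $z\in\mathbb R^2$ we consider

$$(\hat{\mathbf P}_z)\qquad\min F_z(u)=\tfrac12|\hat J(u)-z|^2\quad\text{s.t.}\quad u\in\mathcal U_{\mathsf{ad}}.$$

The reference points are taken from

$$\mathcal Z_S=\big\{\hat J(u_s)-\rho\,(s,1)\ \big|\ 0\le s\le S,\ \rho\ge0\big\},\qquad\mathcal Z=\bigcup_{S>0}\mathcal Z_S.$$

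**Lemma 2.**

(a) If $z=\hat J(u_s)-\rho(s,1)$ with $s,\rho\ge0$, then $\bar u_z=u_s$ is the unique solution to $(\hat{\mathbf P}_z)$.

(b) If $z_1\le\hat J_1(u^*)$ and $z_2<\hat J_2(u^*)$ for some Pareto optimal $u^*$, then $z\in\mathcal Z$.

(c) If $z<\hat J(u)$ for all $u\in\mathcal U_{\mathsf{ad}}$, then $z\in\mathcal Z_S$ whenever $S\ge(\hat J_1(u_0)-z_1)/\bar\kappa_z$.

*Proof.* (a) Let $\nu=(s,1)$. By (4), every admissible $u$ satisfies

$$|\nu|\,|\hat J(u)-z|\ge\nu\cdot(\hat J(u)-z)\ge|\nu|\,|\hat J(u_s)-z|+\tfrac12\|u-u_s\|^2.$$

(b) Let $f(s)=\hat J_1(u_s)-z_1-s(\hat J_2(u_s)-z_2)$, which is continuous by Lemma 1. Since $u_0$ minimizes $\hat J_2$, Pareto optimality gives $\hat J_1(u^*)\le\hat J_1(u_0)$. Hence $f(0)\ge0$.

Suppose that $\hat J_2(u_s)\le z_2$ for all $s$. We have $\hat J_1(u_s)\le\hat J_1(u^*)+\hat J_2(u^*)/s$. A weak accumulation point $u$ of $u_s$ for $s\to\infty$ would therefore satisfy $\hat J_1(u)\le\hat J_1(u^*)$ and $\hat J_2(u)<\hat J_2(u^*)$, which is impossible. By monotonicity it follows that $f(s)\to-\infty$, so $f$ has a zero $s$.

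Then $z=\hat J(u_s)-\rho(s,1)$ with $\rho=\hat J_2(u_s)-z_2$. If $\rho<0$, then $\hat J(u_s)\le z$, again contradicting the Pareto optimality of $u^*$.

(c) We apply (b) with $u^*=u_0$. The zero $s=(\hat J_1(u_s)-z_1)/(\hat J_2(u_s)-z_2)$ is at most $(\hat J_1(u_0)-z_1)/\bar\kappa_z$. □

### 3.2 Optimality conditions

We measure the violation of (5) by the *residual*

$$r(s,v)=\big\|P\big(-s\nabla\hat J_1(v)\big)-v\big\|_\gamma .$$

**Lemma 3.** Let $0\le s\le S$, $v\in\mathcal U$ and $\hat u=P(-s\nabla\hat J_1(v))$. Then

$$\Theta^{-1}r(s,v)\le\|v-u_s\|_\gamma\le\Theta\,r(s,v),\qquad\|\hat u-u_s\|_{L^\infty(\Xi)}\le s\gamma\,r(s,v).$$

*Proof.* For $s=0$ we have $\hat u=u_0$, so let $s>0$. By (5), $|\hat u-u_s|\le s|\mathcal K^*\mathcal K(v-u_s)|$ pointwise. With (3) this gives

$$\|\hat u-u_s\|_{L^\infty(\Xi)}\le s\gamma\|\mathcal K(v-u_s)\|_H,\qquad\|\hat u-u_s\|_\gamma\le sL\|\mathcal K(v-u_s)\|_H.$$

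Monotonicity of $P$ implies $\langle\mathcal K(\hat u-u_s),\mathcal K(v-u_s)\rangle_H\le0$. Therefore $\|\mathcal K(v-u_s)\|_H\le\|\mathcal K(v-\hat u)\|_H\le r(s,v)$. We also have $\|\mathcal K(v-u_s)\|_H\le\|v-u_s\|_\gamma$. The triangle inequality now yields all claims. □

The weight belonging to $z$ is unknown. We replace it by one which is computed from upper bounds for the objectives.

**Definition 4.** Let $M:[0,S]\to\mathbb R^2$ be continuous and

$$f_z(s)=M_1(s)-z_1-s\big(M_2(s)-z_2\big).$$

A weight $s\in[0,S]$ *matches* $z$ if $f_z(s)=0$, or $s=0$ and $f_z(0)\le0$, or $s=S$ and $f_z(S)\ge0$.

A matching weight exists by the intermediate value theorem and can be found by bisection. The next lemma takes the place of the coercivity of $\nabla^2F_z$.

**Lemma 5.** Let $s$ match $z\in\mathcal Z_S$, and let $M(s)\ge\hat J(u)$ for some $u\in\mathcal U_{\mathsf{ad}}$. Then

$$W_s(\bar u_z)\le sM_1(s)+M_2(s).$$

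If $f_z(s)=0$, it suffices that $z\in\mathcal Z$.

*Proof.* Write $z=\hat J(u_{\bar s})-\rho(\bar s,1)$ and $x=M(s)-\hat J(u_{\bar s})$. By (4), $\bar sx_1+x_2\ge0$. The assumptions give $(s-\bar s)f_z(s)\ge0$, and $f_z(s)=x_1-sx_2-\rho(s-\bar s)$. Hence $(s-\bar s)(x_1-sx_2)\ge0$. The identity

$$(1+s\bar s)(sx_1+x_2)=(1+s^2)(\bar sx_1+x_2)+(s-\bar s)(x_1-sx_2)$$

shows that $sx_1+x_2\ge0$. As $\bar u_z=u_{\bar s}$, this is the claim. □

### 3.3 A-posteriori error estimation

We begin with the situation of (1), where a single control $\tilde u$ has been evaluated. Here we adapt the gradient mapping of Nesterov (2004). By (3), the function

$$\hat J_1^+(u)=\hat J_1(\tilde u)+\langle\nabla\hat J_1(\tilde u),u-\tilde u\rangle+\tfrac L2\|u-\tilde u\|^2$$

satisfies

$$\hat J_1(u)\le\hat J_1^+(u)\le\hat J_1(u)+\tfrac L2\|u-\tilde u\|^2. \tag{7}$$

The minimizer of $s\hat J_1^++\hat J_2$ over $\mathcal U_{\mathsf{ad}}$ is $G_s(\tilde u)$, where

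$$G_s(v)=P\Big(\frac{s\,(Lv-\nabla\hat J_1(v))}{1+sL}\Big).$$

**Theorem 6.** Let $\tilde u\in\mathcal U$ and $z\in\mathcal Z_S$. Let $s$ match $z$ for $M(s)=\big(\hat J_1^+(G_s(\tilde u)),\hat J_2(G_s(\tilde u))\big)$, and set

$$\vartheta=\sqrt{\frac{sL}{1+sL}},\qquad\Delta_z(\tilde u)=\frac{\|G_s(\tilde u)-\tilde u\|}{1-\vartheta}.$$

Then

$$\frac{\Delta_z(\tilde u)}{2+4SL}\le\|\bar u_z-\tilde u\|\le\Delta_z(\tilde u).$$

*Proof.* Lemma 5 applies by (7). The function $s\hat J_1^++\hat J_2$ has the Hessian $(1+sL)I$, so

$$W_s(\bar u_z)\le sM_1(s)+M_2(s)\le s\hat J_1^+(\bar u_z)+\hat J_2(\bar u_z)-\tfrac{1+sL}2\|\bar u_z-G_s(\tilde u)\|^2.$$

Using (7) again we obtain $\|\bar u_z-G_s(\tilde u)\|\le\vartheta\|\bar u_z-\tilde u\|$. Consequently

$$(1-\vartheta)\|\bar u_z-\tilde u\|\le\|G_s(\tilde u)-\tilde u\|\le(1+\vartheta)\|\bar u_z-\tilde u\|.$$

Finally, $(1+\vartheta)/(1-\vartheta)\le2(1+\vartheta^2)/(1-\vartheta^2)=2+4sL$. □

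Next we combine several evaluations. Let $0=s_0<\dots<s_p=S$, and let $v^0,\dots,v^p\in\mathcal U$ be arbitrary evaluated controls with gradients $g^j=\nabla\hat J_1(v^j)$. We call the pairs $(s_j,v^j)$ *nodes*. For $s=(1-\lambda)s_{j-1}+\lambda s_j$ with $0\le\lambda\le1$ we set

$$v_s=(1-\lambda)v^{j-1}+\lambda v^j,\qquad g_s=(1-\lambda)g^{j-1}+\lambda g^j.$$

Since $\hat J_1$ is quadratic, we have $g_s=\nabla\hat J_1(v_s)$ and

$$\hat J_1(v_s)=(1-\lambda)\hat J_1(v^{j-1})+\lambda\hat J_1(v^j)-\tfrac{\lambda(1-\lambda)}2\langle g^j-g^{j-1},v^j-v^{j-1}\rangle.$$

As in Meyer and Rösch (2004) and Hinze (2005), we recover a control from the projection formula. The quantities

$$\begin{aligned}
\hat u_s&=P(-sg_s),&\eta(s)&=\|\hat u_s-v_s\|_\gamma=r(s,v_s),\\
\Lambda(s)&=\hat J_1(v_s)+\langle g_s,\hat u_s-v_s\rangle,\quad& M(s)&=\big(\Lambda(s)+\tfrac12\eta(s)^2,\ \hat J_2(\hat u_s)\big)
\end{aligned}\tag{8}$$

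are continuous in $s$ and require no further PDE solve.

For every $u\in\mathcal U$ we have

$$\hat J_1(u)=\Lambda(s)+\langle g_s,u-\hat u_s\rangle+\tfrac12\|\mathcal K(u-v_s)\|_H^2.$$

The choice $u=\hat u_s$ and (3) show that

$$\Lambda(s)\le\hat J_1(\hat u_s)\le M_1(s). \tag{9}$$

For $u\in\mathcal U_{\mathsf{ad}}$ the projection satisfies $\langle sg_s+\hat u_s,u-\hat u_s\rangle\ge0$. Expanding $\hat J_2$ around $\hat u_s$ thus gives

$$W_s(u)\ge s\Lambda(s)+M_2(s)+\tfrac12\|u-\hat u_s\|^2+\tfrac s2\|\mathcal K(u-v_s)\|_H^2. \tag{10}$$

This leads to the main estimate.

**Theorem 7.** For arbitrary nodes, the quantities (8) have the following properties.

(a) For every $z\in\mathcal Z_S$ and every weight $s$ matching $z$,

$$\|\bar u_z-\hat u_s\|^2+s\|\mathcal K(\bar u_z-v_s)\|_H^2\le s\,\eta(s)^2. \tag{11}$$

(b) For every $s\in[0,S]$ we have $\|u_s-\hat u_s\|_{L^\infty(\Xi)}\le s\gamma\,\eta(s)$.

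(c) Let $\hat J_2(u_0)\le\beta\le\hat J_2(u_S)$. Choose $s$ with $M_2(s)=\beta$, or $s=S$ if there is none. Then

$$0\le\Phi(\beta)-\Big(\Lambda(s)-\frac{\beta-M_2(s)}S\Big)\le\tfrac12\eta(s)^2.$$

*Proof.* By (9), Lemma 5 applies. Together with (10) for $u=\bar u_z$ it gives (a). Part (b) is contained in Lemma 3.

For (c), suppose first that $M_2(s)=\beta$. The upper bound follows from (9). The lower bound follows from (10) if $s>0$. If $s=0$, then $\hat u_0=u_0$ is the only admissible control with $\hat J_2\le\beta$, and (9) suffices.

In the remaining case $M_2(S)<\beta$, because $M_2(0)\le\beta$. The lower bound is again due to (10). Write $\beta=(1-\lambda)\hat J_2(\hat u_S)+\lambda\hat J_2(u_S)$ with $0\le\lambda\le1$, and put $u=(1-\lambda)\hat u_S+\lambda u_S$. By convexity, $\hat J_2(u)\le\beta$ and

$$S\hat J_1(u)+\beta\le(1-\lambda)W_S(\hat u_S)+\lambda W_S(u_S)\le SM_1(S)+M_2(S).$$

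This is the upper bound. □

**Remark 8.** (a) If the matching weight is a zero of $f_z$, then Theorem 6 and (11) hold for every $z\in\mathcal Z$. In that case no bound on the weight of $z$ has to be known.

(b) In their computations, Banholzer et al. (2017a) heuristically replace $\bar\kappa_z$ in (1) by the larger number $\kappa=\hat J_2(\tilde u)-z_2$. This becomes rigorous after one projection.

Let $z\in\mathcal Z$, $\tilde u\in\mathcal U_{\mathsf{ad}}$, $\kappa>0$ and $s=(\hat J_1(\tilde u)-z_1)/\kappa\in[0,S]$. Lemma 5 with $M\equiv\hat J(\tilde u)$ gives $W_s(\bar u_z)\le W_s(\tilde u)$. Take $v_s\equiv\tilde u$ and $h=\hat u_s-\tilde u$, so that $\nabla F_z(\tilde u)=\kappa(sg_s+\tilde u)$. By its construction, $\zeta$ satisfies $\langle\nabla F_z(\tilde u)+\zeta,u-\tilde u\rangle\ge0$ on $\mathcal U_{\mathsf{ad}}$. Hence (10) yields

$$\|\bar u_z-\hat u_s\|^2\le-2\langle sg_s+\tilde u,h\rangle-\|h\|^2\le\tfrac2\kappa\langle\zeta,h\rangle-\|h\|^2\le\|\zeta\|^2/\kappa^2.\qquad\Diamond$$

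### 3.4 Interpolation of the mapping $s\mapsto u_s$

The size of $\eta$ is governed by the interpolation error on intervals $I=[a,b]\subset[0,S]$ with $a<b$,

$$\omega(I)=\max_{0\le\lambda\le1}\big\|u_{(1-\lambda)a+\lambda b}-(1-\lambda)u_a-\lambda u_b\big\|_\gamma.$$

Lemma 1 gives $\omega(I)\le LR|I|/2$. We show that the ratios $\omega(I)/|I|$ are even summable, however often the active sets change.

**Lemma 9.** The operator $\mathcal K\mathcal K^*$ is compact, and the number $k$ of its eigenvalues above $L/(64\Theta^2)$, counted with multiplicity, is at most $64\Theta^2$. Put $n=(1+16\Theta)^k$. Every finite family of intervals $I\subset[0,S]$ with disjoint interiors satisfies

$$\sum_I\frac{\omega(I)}{|I|}\le3n\Theta^2LR.$$

*Proof.* *Step 1: classes of weights.* Define $\sigma_s\in L^\infty(\Xi)$ to be $-1$ where $q_s\le u_{\mathsf{lo}}$, to be $1$ where $q_s>u_{\mathsf{up}}$, and to be $0$ elsewhere. Let $\iota_s$ be the indicator function of $\{\sigma_s=0\}$, and put

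$$\xi_s=\gamma\mathcal K\sigma_s,\qquad\delta=\frac L{4\Theta}.$$

Then $\|\gamma\sigma_s\|\le\sqrt L$ and $\|\xi_s\|_H\le L$.

Let $\{\psi_j\}$ be a finite orthonormal family in $H$. Applying (3) to its rational linear combinations shows that $\sum_j|\mathcal K^*\psi_j|^2\le\gamma^2$ almost everywhere. Hence $\mathcal K\mathcal K^*$ has trace at most $L$, which proves the first assertion.

Let $\Pi$ be the orthogonal projection onto the span of the $k$ leading eigenvectors. Then $\|\xi_s-\Pi\xi_s\|_H\le L/(8\Theta)=\delta/2$. By the usual volume argument, a ball of radius $L$ in $\mathbb R^k$ is covered by at most $(1+4L/\delta)^k=n$ balls of radius $\delta/2$. Thus $[0,S]$ splits into at most $n$ classes, on each of which $\xi_s$ stays in one ball of radius $\delta$. The classes need not be intervals.

*Step 2: linearization errors.* For $a\ne c$ we define the symmetric expressions

$$w[a,c]=\frac{w_c-w_a}{c-a},\qquad D(a,c)=\frac\gamma{|c-a|}\int_\Xi(\sigma_c-\sigma_a)(q_c-q_a).$$

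The integrand is nonnegative, and $D(a,c)=\langle\xi_c-\xi_a,w[a,c]\rangle_H$ for $a<c$. By Lemma 1, $\|w[a,c]\|_H\le R$.

At points where $\sigma_a=\sigma_c$, the pointwise projection is affine with slope $\iota_a$ between $q_a$ and $q_c$. At all other points the integrand is at least $|q_c-q_a|$. Since all difference quotients of the pointwise projection lie in $[0,1]$, we obtain

$$\|u_c-u_a-\iota_a(q_c-q_a)\|_\gamma\le|c-a|\,D(a,c) \tag{12}$$

and, for $0\le\lambda\le1$,

$$\big\|P\big((1-\lambda)q_a+\lambda q_c\big)-(1-\lambda)u_a-\lambda u_c\big\|_\gamma\le\lambda(1-\lambda)|c-a|\,D(a,c). \tag{13}$$

*Step 3: change of slopes.* Let $a<b<c$ and $\mathcal A=\mathrm{Id}+b\,\mathcal K\iota_b\mathcal K^*$. From (6), (12) and (3) we get

$$\|\mathcal A\,w[b,s]-e_s\|_H\le S\,D(b,s)\quad\text{for }s\in\{a,c\}.$$

The operator $\mathcal A$ is self-adjoint with $\mathcal A\ge\mathrm{Id}$. Together with Lemma 1 this implies

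$$\|w[b,c]-w[a,b]\|_H\le LR(c-a)+S\big(D(a,b)+D(b,c)\big). \tag{14}$$

*Step 4: summation within a class.* Let $a_0<\dots<a_j$, $j\ge1$, belong to one class, whose ball has the center $\xi^*$. Put $\xi^i=\xi_{a_i}-\xi^*$, $w^i=w[a_{i-1},a_i]$ and $A=\sum_{i=1}^jD(a_{i-1},a_i)$. Summation by parts and (14) give

$$\begin{aligned}
A&=\langle\xi^j,w^j\rangle_H-\langle\xi^0,w^1\rangle_H-\sum_{i=1}^{j-1}\langle\xi^i,w^{i+1}-w^i\rangle_H\\
&\le2\delta R+\delta\,(2LRS+2SA)\le\tfrac12LR+\tfrac12A.
\end{aligned}$$

Therefore $A\le LR$.

*Step 5: chords.* Let $a<c$, $s=(1-\lambda)a+\lambda c$ and $v=(1-\lambda)u_a+\lambda u_c$ with $0\le\lambda\le1$. Then

$$-s\nabla\hat J_1(v)=(1-\lambda)q_a+\lambda q_c+\lambda(1-\lambda)(c-a)\,\mathcal K^*(e_a-e_c).$$

Note that $\lambda(1-\lambda)(c-a)\le s-a$. By Lemma 3, (13), (3) and Lemma 1,

$$\|u_s-v\|_\gamma\le\Theta\,r(s,v)\le\Theta\,(s-a)\big(D(a,c)+L^2R(c-a)\big).$$

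The chord $v$ is affine in $s$, so linear interpolation on a subinterval reproduces it. For $I=[a,b]$ with $b\le c$ it follows that

$$\omega(I)\le2\Theta\,|I|\,\big(D(a,c)+L^2R(c-a)\big). \tag{15}$$

Now consider those intervals of the family whose left endpoints $a_0<\dots<a_j$ lie in one class. To the interval starting at $a_{i-1}$ we apply (15) with $c=a_i$. For the last interval we use $\omega(I)\le LR|I|/2$. By Step 4, the class contributes at most

$$2\Theta\,(LR+L^2RS)+\tfrac12LR\le3\Theta^2LR.$$

Summing over the classes completes the proof. □

**Remark 10.** The idea of splitting a bounded set of subgradients, here the $\xi_s$, into finitely many small pieces comes from the finite-dimensional inverse mapping theorem for delta-convex mappings; see Veselý and Zajíček (1989), and Duda (2001) for an extension. We have argued directly because we need an explicit constant in infinite dimensions. ◇

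## 4. REDUCED-ORDER MODELING (ROM) BY POD

A Galerkin projection of (2) onto $\ell$ POD basis functions yields a reduced objective $\hat J_1^\ell$; see Banholzer et al. (2024). Let $u_s^\ell$ minimize $s\hat J_1^\ell+\hat J_2$ over $\mathcal U_{\mathsf{ad}}$. As in Lemma 2(a), it solves a reduced reference point problem. We use $u_s^\ell$ only as a candidate, so the basis is arbitrary and may be updated at any time.

Fix a tolerance $\varepsilon>0$ and put $\tau=\varepsilon/(2\Theta)$. An evaluated control $x$ is *accepted* for the weight $s$ if $r(s,x)\le\tau/\Theta$. Given a starting control $v$ with known gradient, a node at $s$ is computed as follows.

1. Evaluate $u_s^\ell$, and stop if it is accepted.
2. Otherwise evaluate $x^0=P(-s\nabla\hat J_1(v))$ and $x^{j+1}=G_s(x^j)$ until an iterate is accepted.

The adaptive method evaluates the node $(0,u_0)$ and computes a node at $S$ starting from $u_0$. As long as $\max_I\eta>\varepsilon$ on some interval $I$ between neighbouring nodes, it adds a node at the midpoint $s$ of $I$, starting from $v_s$.

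**Theorem 11.** Let $n$ be as in Lemma 9. For any choice of the POD bases, the method terminates after

$$N\le4+62\,\Theta^4\sqrt{nR/\varepsilon}$$

evaluations. At termination, every $z\in\mathcal Z_S$ and every weight $s$ matching $z$ satisfy

$$\|\bar u_z-\hat u_s\|\le\sqrt S\,\varepsilon.$$

Moreover, $\|u_s-\hat u_s\|_{L^\infty(\Xi)}\le S\gamma\varepsilon$ on $[0,S]$, and Theorem 7(c) encloses $\Phi$ on $[\hat J_2(u_0),\hat J_2(u_S)]$ with width at most $\varepsilon^2/2$.

*Proof.* At termination $\eta\le\varepsilon$, so the error bounds follow from Theorem 7. It remains to count the evaluations.

By Lemma 3, every node satisfies $\|v^j-u_{s_j}\|_\gamma\le\tau$. On an interval $I$ between neighbouring nodes we therefore have

$$\|v_s-u_s\|_\gamma\le\omega(I)+\tau,\qquad\eta(s)\le\Theta\,\omega(I)+\varepsilon/2. \tag{16}$$

Thus $I$ is bisected only if $\omega(I)>\tau$.

We count such intervals in the manner of Birman and Solomyak (1967). Let $B=3n\Theta^3R$. By Lemma 9, the $2^l$ dyadic intervals of length $2^{-l}S$ satisfy $\sum_I\omega(I)\le2^{-l}B$. The number $\mathcal N(x)$ of all dyadic intervals with $\omega(I)>x$ hence obeys

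$$\mathcal N(x)\le\sum_{l\ge0}\min\big(2^l,2^{-l}B/x\big)\le4\sqrt{B/x}.$$

With $X=\sqrt{B/\tau}$, there are at most $4X$ bisections, and

$$\sum_{I\text{ bisected}}\ln\frac{\omega(I)}\tau\le\int_\tau^\infty\mathcal N(x)\,\frac{\mathrm dx}x\le8X. \tag{17}$$

Next we bound the cost of one node. Let $E=\|v-u_s\|_\gamma$ be the error of the starting control. By (3) and (5), $\|x^0-u_s\|\le s\sqrt LE$. The mapping $G_s$ has the fixed point $u_s$. Since $0\le\mathcal K^*\mathcal K\le L$, it contracts in $\mathcal U$ with the factor $sL/(1+sL)\le1-1/\Theta$. Lemma 3 gives

$$r(s,x^j)\le\Theta\sqrt L\,\|x^j-u_s\|\le\Theta^2E\exp(-j/\Theta).$$

Including the POD candidate, the node costs at most $3+\Theta\ln_+(\Theta^3E/\tau)$ evaluations.

For a bisected interval, (16) gives $E\le2\omega(I)$. By (17) and $\ln(2\Theta^3)\le3\Theta-2$, all bisections together cost at most

$$4X\,(3+3\Theta^2-2\Theta)+8\Theta X\le24\,\Theta^2X.$$

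For the node at $S$, Lemma 1 gives $E\le\Theta R$, so that $\Theta^3E/\tau\le\Theta X^2$. As $\ln_+x\le\sqrt x$, this node costs at most $3+\Theta^2X$. The node at $0$ costs one evaluation. Altogether $N\le4+25\,\Theta^2X$, where $X=\Theta^2\sqrt{6nR/\varepsilon}$. □

**Remark 12.** In terms of $N$, the controls are certified with order $N^{-2}$ and the front with order $N^{-4}$. The count includes all full-order solves. It excludes the reduced problems and the maximization of the explicit scalar function $\eta$.

The factor $n$ can be very large, and we do not claim that the dependence on $S$ is sharp. However, $n$ enters neither the method nor its error bounds. As in (1), the full-order solves are taken to be exact. ◇

## 5. SHARPNESS OF THE ESTIMATES

### 5.1 Setting

Let $\Omega=(0,1)^2$, $T=m=S=1$, $y_\circ=0$, $y_\Omega=1$ and $u_{\mathsf{lo}}=0$. For $\varphi\in L^\infty(0,1)$ with $|\varphi|\le1$ we use the shape function

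$$\chi^\varphi(t,\boldsymbol x)=1+\sqrt2\,\varphi(t)\exp(-\pi^2t)\cos(\pi x_1).$$

The bound $\gamma=\sqrt2$ is valid for all $\varphi$. Solving (2) gives, with $\mu=\exp(-2\pi^2)$,

$$\hat J_1^\varphi(u)=\tfrac12\Big(1-\int_0^1u\,\mathrm dt\Big)^2+\tfrac\mu2\langle\varphi,u\rangle^2. \tag{18}$$

Quantities without the superscript $\varphi$ refer to $\varphi=0$. This problem belongs to the class of Banholzer et al. (2017a).

### 5.2 Results

We first compare Theorem 6 with (1).

**Example 13.** Let $\varphi=0$ and $u_{\mathsf{up}}=1$, where we may take $\gamma=L=1$. For $z=(\frac18-\rho)(1,1)$ with $\rho\ge0$ we have $\bar u_z=u_1=\frac12$. For $\tilde u=\frac12+h$ with $0<h<\frac12$ one computes

$$\|\zeta\|=\|\nabla F_z(\tilde u)\|=h\big(\tfrac12+2\rho+h^2\big).$$

Estimate (1) applies only if $\rho>\frac18$. It then exceeds the error $h$ by a factor of at least $1/(2\rho-\frac14)$.

Suppose $\bar\kappa_z$ is replaced by any positive number not exceeding $\hat J_2(\tilde u)-z_2$, such as a mean of the values of $\hat J_2-z_2$ at $\tilde u$ and $\bar u_z$. The factor is still at least $1/(2\rho+2h)$, which is unbounded. The factor of Theorem 6 is at most $6$ for all $\rho\ge0$ and all $\tilde u$. ◇

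We now show that the orders of Theorem 11 cannot be improved.

**Theorem 14.** Let $u_{\mathsf{up}}(t)=t$. There is $c_0>0$ such that for all $N\ge1$ and all $v^1,\dots,v^N\in\mathcal U$ there exists $\varphi$ with $|\varphi|\le1$ and the following properties.

(a) The values and gradients of $\hat J_1^\varphi$ and $\hat J_1$ agree at $v^1,\dots,v^N$.

(b) Some $z$ lies in $\mathcal Z_1$ for both problems and satisfies $\|\bar u_z^\varphi-\bar u_z\|\ge c_0(N+1)^{-2}$.

(c) Some $\beta$ lies in the range of Theorem 7(c) for both problems and satisfies $\Phi^\varphi(\beta)-\Phi(\beta)\ge c_0(N+1)^{-4}$.

Consequently, consider a deterministic method which knows the shape function only through $\gamma$ and $N$ adaptively chosen evaluations, and whose bounds are valid for every $\varphi$. Applied to $\varphi=0$, it cannot certify a uniform control error below $\frac12c_0(N+1)^{-2}$ on $\mathcal Z_1$. Nor can it enclose $\Phi$ on the range of Theorem 7(c) with a uniform width below $c_0(N+1)^{-4}$.

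*Proof.* For $\alpha\in[0,1]$, condition (5) shows that

$$u_s(t)=\min(\alpha,t)\quad\text{for}\quad s=\frac\alpha{1-\alpha+\alpha^2/2}.$$

If $\frac14\le\alpha\le\frac12$, then $0.32\le s\le0.8$.

(a) Divide $[\frac14,\frac12]$ into $N+1$ intervals of length $h=1/(4N+4)$. Let $\varphi_i$ take the values $1,-1,-1,1$ on the four quarters of the $i$-th interval and vanish elsewhere. It is orthogonal to all affine functions. By counting dimensions, there are $c_i$ with $\max_i|c_i|=1$ such that $\sum_ic_i\varphi_i$ is orthogonal to $v^1,\dots,v^N$.

The theorem of Hobby and Rice (1965) states that finitely many integrable functions on an interval are annihilated by a common step function with values $\pm1$. Let $\varphi^*$ be such a function on $[\frac34,1]$ for $1,v^1,\dots,v^N$, extended by zero. Then $\varphi=\varphi^*+\sum_ic_i\varphi_i$ is orthogonal to every $v^j$, and (18) gives (a).

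Let $\alpha$ be the midpoint of an interval with $|c_i|=1$, and let $s$ be the corresponding weight. The control $u_s$ is affine on the other intervals and constant on $[\frac34,1]$. Therefore

$$\epsilon:=|\langle\varphi,u_s\rangle|=|\langle\varphi_i,u_s\rangle|=\frac{h^2}{16}=\frac1{256(N+1)^2}.$$

(b) The point $z=\hat J(u_s)-4(s,1)\in\mathcal Z_1$ has negative components. By Lemma 2, it also lies on the ray of some weight $s'$ for the problem $\varphi$. With $u'=\bar u_z^\varphi$ we have

$$s'=\frac{\hat J_1^\varphi(u')-\hat J_1(u_s)+4s}{\hat J_2(u')-\hat J_2(u_s)+4}\in\big[\tfrac16,1\big],$$

because $\hat J_1\le\frac12$, $\hat J_1^\varphi\le\frac58$ and $\hat J_2\le\frac16$ on $\mathcal U_{\mathsf{ad}}$. By (5) and (18), $u'=P(\alpha'-c'\varphi)$ with a constant $\alpha'$ and $c'=s'\mu\langle\varphi,u'\rangle$.

We claim that $\|u'-u_s\|\ge\mu\epsilon/34$. We may assume $\|u'-u_s\|\le\epsilon/2$, so that $|c'|\ge\mu\epsilon/12$. The sets $\{\varphi^*=1\}$ and $\{\varphi^*=-1\}$ both have measure $\frac18$. On one of them, $|\alpha'-c'\varphi-\alpha|\ge|c'|$. There $u_s=\alpha$, and the admissible interval contains $[\alpha-\frac14,\alpha+\frac14]$. Hence $|u'-u_s|\ge\min(|c'|,\frac14)\ge\mu\epsilon/12$ on that set. Since $12\sqrt8<34$, the claim follows.

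(c) Let $\beta=\hat J_2(u_s)$. Adding the variational inequalities for the weight $1$ gives

$$\|u_1^\varphi-u_1\|\le\|\nabla\hat J_1^\varphi(u_1)-\nabla\hat J_1(u_1)\|\le\mu/2.$$

Since $u_1=\min(2-\sqrt2,t)$, we have $\|u_1\|>0.45$, whereas $\|u_s\|<0.41$. So $\beta$ lies in both ranges.

By (4), $\Phi(\beta)=\hat J_1(u_s)$. Let $u$ be admissible with $\hat J_2(u)\le\beta$. From (4), $s\le1$ and (18) we obtain

$$\hat J_1^\varphi(u)-\Phi(\beta)\ge\tfrac\mu2\big(\|u-u_s\|^2+\langle\varphi,u\rangle^2\big)\ge\tfrac\mu4\epsilon^2,$$

where we have used $\|u-u_s\|+|\langle\varphi,u\rangle|\ge\epsilon$. This proves (c).

Finally, let $v^1,\dots,v^N$ be the controls which the method evaluates for $\varphi=0$. By (a), it makes the same choices and returns the same output for the constructed $\varphi$. Its bounds must hold for both problems, so (b) and (c) give the last assertion. □

**Remark 15.** The comparison problem in Theorem 14 has a time-dependent shape function. If the $\chi_i$ are known to be constant in time, $m$ impulse responses determine $\mathcal K$ completely. The lower bound does not apply to methods exploiting this. It does apply to certificates of the type (1), and it shows that the order of (11) cannot be improved even for time-independent shape functions. ◇

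## 6. CONCLUSION

For a bounded range of trade-off weights, the reference point method admits a-posteriori estimates whose constants do not depend on the distance between the reference point and the Pareto front. With $N$ evaluations, all corresponding optimal controls are certified with order $N^{-2}$, and that part of the front with order $N^{-4}$. These orders are optimal in the sense of Theorem 14. The best dependence of the constants on $S$ and a numerical study of the method remain open.
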